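# NEAR-OPTIMAL ALGORITHMS FOR BICRITERIA PREEMPTIVE SCHEDULING WITH RELEASE DATES AND CONTROLLABLE PROCESSING TIMES ON PARALLEL MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider preemptive scheduling of $n$ jobs with release dates and controllable processing times on $m$ parallel machines, $2\le m\le n$. The task is to list the break points of the efficient frontier for the makespan and a linear compression cost. Shioura, Shakhlevich, and Strusevich solve this problem in $O(n^2m)$ time for uniform machines and in $O(n^2\log m)$ time for identical machines. We give deterministic algorithms that take $O(nm\log n)$ and $O(n\log n)$ time, respectively, with arithmetic operations counted at unit cost. The first bound is within a factor $O(\log n)$ of the best possible, because the frontier can have $\Omega(nm)$ break points. The second is optimal in the algebraic computation tree model.

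**Key words.** submodular optimization, parallel machine scheduling, controllable processing times, bicriteria problems, divide and conquer

**AMS subject classifications.** 90B35, 90C27, 68Q25

## 1. Introduction.

We are given a set $N=\{1,\ldots,n\}$ of jobs and $m$ parallel machines, where $2\le m\le n$. The machines are *uniform*, with speeds $s_1\ge\cdots\ge s_m>0$. They are *identical* if all speeds equal 1. Job $j$ becomes available at its *release date* $r(j)$, and we number the jobs so that
$$0\le r(1)\le\cdots\le r(n).$$
The processing time $p(j)$ is a decision variable subject to $0\le l(j)\le p(j)\le u(j)$. The difference $x(j)=u(j)-p(j)$ is the *compression amount* of job $j$. Each unit of it costs $w(j)\ge0$, so the total compression cost is $W=\sum_j w(j)x(j)$.

Jobs may be preempted and moved between machines. At any moment a job occupies at most one machine and a machine serves at most one job. A job is not regarded as complete before its release date, even if its processing time is zero. Hence the *makespan* $C_{\max}$, the largest completion time, is at least $r(n)$.

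The pairs $(C_{\max},W)$ of the Pareto-optimal schedules form a polygonal line, the *efficient frontier*. The bicriteria problem asks for its break points in order. For uniform machines this problem is written as
$$Q|r(j),u(j)-x(j),pmtn|(C_{\max},W),$$
and for identical machines $Q$ is replaced by $P$. The related single criterion problem is to minimize $W$ subject to a common deadline. All running times below count arithmetic operations and comparisons at unit cost.

We recall the work closest to ours and refer to the survey [16] for a wider account. For identical machines and equal release dates, Nowicki and Zdrzałka [9] find the frontier in $O(n^2)$ time, and Shakhlevich and Strusevich [12] reduce this to $O(n\log n)$. For uniform machines and equal release dates, the latter authors obtain $O(n\log n+nm^4)$ time [13].

Shioura, Shakhlevich, and Strusevich [14] express the frontier through $n$ values of a submodular rank function, each of which depends on the makespan. For uniform machines and equal release dates this gives $O(n\log n+nm\log m)$ time, sorting included. For different release dates they obtain $O(n^2m)$ time on uniform machines and $O(n^2\log m)$ time on identical machines [14, Theorems 4 and 5]. We know of no later improvement of these two bounds. Their subsequent decomposition algorithm [15] takes $O(nm\log n)$ and $O(n\log m\log n)$ time, respectively, but it solves the single criterion problem and so finds one point of the frontier.

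Our results are shown in Table 1. On uniform machines we find the whole frontier within the time that [15] needs for one point. For comparison, the algorithm of Sahni and Cho [10] for fixed processing times takes $O(n\log n+nm)$ time. On identical machines our bound improves the single criterion bound as well.

TABLE 1. *Time bounds for the problems with release dates. The $n\log n$ lower bounds refer to algebraic computation trees.*

| Machines | One point [15] | Frontier [14] | Frontier, this paper | Lower bound for the frontier |
|---|---|---|---|---|
| Uniform | $O(nm\log n)$ | $O(n^2m)$ | $O(nm\log n)$ | $\Omega(nm+n\log n)$ |
| Identical | $O(n\log m\log n)$ | $O(n^2\log m)$ | $O(n\log n)$ | $\Omega(n\log n)$ |

We keep the reformulation of [14], but we compute the $n$ rank function values together. For uniform machines we construct a dynamic program whose decisions change by only $O(nm)$ in total over all $n$ runs. We then bisect the sequence of runs and, in each part, contract everything that does not change.

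Several ingredients are classical. The dynamic program is inspired by the level algorithm of Horvath, Lam, and Sethi [6] and by the treatment of release dates in [7]. The monotonicity arguments are of the kind introduced by Topkis [17]. Bisection combined with contraction appears in parametric flow computation [5], in Eppstein's offline algorithm for minimum spanning trees [3], and in [15].

Section 2 reduces both problems to the computation of $n$ excess functions. Sections 3 and 4 treat uniform machines, and section 5 treats identical machines. Section 6 proves the lower bounds, and section 7 concludes.

## 2. General principles.

Write $[j]=\{1,\ldots,j\}$, $z^+=\max\{z,0\}$, and $p(Y)=\sum_{j\in Y}p(j)$. For $Y\subseteq N$, put
$$\|Y\|=\min\{|Y|,m\}.$$
A set function $f$ is *submodular* if $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$ for all $X,Y$, and *supermodular* if $-f$ is submodular. A concave function of $|Y|$ is submodular. The maximizers of a supermodular function are closed under intersection, so one of them, the *least maximizer*, is contained in all the others.

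Let $S_v=s_1+\cdots+s_{\min\{v,m\}}$ for $v\ge0$, with $S_0=0$. The processing capacity available to a set $Y$ up to time $d$ is
$$\varphi(Y,d)=\int_0^d S_{|\{j\in Y\,:\,r(j)\le\theta\}|}\,d\theta. \tag{1}$$
This function is submodular in $Y$, since $S_v$ is concave in $v$. For $d\ge r(n)$ it equals $\sum_{i=1}^{\|Y\|}s_i(d-r_i(Y))$, where $r_i(Y)$ is the $i$th smallest release date in $Y$.

We use two known results.

THEOREM 1 (cf. [8, 13] and [14, section 2]). *Let $d\ge r(n)$. Jobs with processing times $p(j)\ge0$ can be completed by time $d$ if and only if $p(Y)\le\varphi(Y,d)$ for all $Y\subseteq N$.*

Choose a permutation $\sigma$ for which the numbers $w_t=w(\sigma(t))$ are nonincreasing. Put $w_{n+1}=0$ and $N_t=\{\sigma(1),\ldots,\sigma(t)\}$, with $N_0=\emptyset$.

THEOREM 2 (cf. [4, 11] and [14, Theorems 1 and 2]). *Let $f$ be submodular, with $f(\emptyset)=0$ and $l(Y)\le f(Y)$ for all $Y\subseteq N$. Define the rank function*
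$$\psi(X)=u(X)+\min_{Y\subseteq N}\{f(Y)-u(X\cap Y)-l(Y\setminus X)\}.$$
*Then $p(\sigma(t))=\psi(N_t)-\psi(N_{t-1})$, $1\le t\le n$, maximizes $\sum_jw(j)p(j)$ subject to $l\le p\le u$ and $p(Y)\le f(Y)$ for all $Y\subseteq N$.*

For $0\le t\le n$, let $\lambda_t(j)=u(j)$ if $j\in N_t$, and let $\lambda_t(j)=l(j)$ otherwise. Then $\lambda_0\le\cdots\le\lambda_n$. Define the *excess functions*
$$E_t(d)=\max_{Y\subseteq N}\{\lambda_t(Y)-\varphi(Y,d)\},\qquad d\ge r(n). \tag{2}$$
By Theorem 1, the smallest achievable makespan $\underline d$ is the least $d\ge r(n)$ with $E_0(d)=0$.

For $d\ge\underline d$, apply Theorem 2 to $f=\varphi(\cdot,d)$. Since $\psi(N_t)=u(N_t)-E_t(d)$, optimal compression amounts for the deadline $d$ are
$$x(\sigma(t))=E_t(d)-E_{t-1}(d). \tag{3}$$
The smallest compression cost is therefore
$$W(d)=\sum_{t=1}^n(w_t-w_{t+1})E_t(d). \tag{4}$$
This is formula (19) of [14], rewritten in terms of compression amounts. The function $W$ is convex, nonincreasing, piecewise linear, and eventually zero. The efficient frontier is its graph from $\underline d$ to the first $d\ge\underline d$ with $W(d)=0$.

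## 3. Uniform machines: A dynamic program with monotone decisions.

Fix a vector $\lambda\ge0$, which will later be one of the vectors $\lambda_t$. The dynamic program of [14] finds a best set of each cardinality. We track only the sets that are best under a concave penalty on the cardinality. These sets suffice for (2), and they depend monotonically on $\lambda$.

Put $r(n+1)=r(n)$ and $\Delta_j=r(j+1)-r(j)$. For $0\le j\le n$, define the supermodular function
$$h_j(Y)=\lambda(Y)-\varphi(Y,r(j+1)),\qquad Y\subseteq[j].$$
Splitting the integral (1) at $r(j)$ gives, for $j\ge1$,
$$h_j(Y)=-\Delta_jS_{|Y|}+\begin{cases}h_{j-1}(Y)&\text{if }j\notin Y,\\ h_{j-1}(Y\setminus\{j\})+\lambda(j)&\text{if }j\in Y.\end{cases} \tag{5}$$

A *penalty* is a concave function $c$ on the nonnegative integers that is constant from $m$ onward. Every penalty is nondecreasing. Sums of penalties are penalties, and so is the shift $v\mapsto c(v+1)$ of a penalty. For $\mu\ge0$, two examples are $v\mapsto\mu S_v$ and
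$$c_\mu(v)=\mu\min\{v,m\}.$$
For a penalty $c$, let $X_j(c)$ be the least maximizer of the supermodular function $h_j(Y)-c(|Y|)$ over $Y\subseteq[j]$.

LEMMA 1. *Let $c$ be a penalty, $Y=X_j(c)$, $\gamma=c(|Y|+1)-c(|Y|)$, and $\mu\ge0$.*

(i) *If $\mu\le\gamma$, then $Y\subseteq X_j(c_\mu)$. In particular, $Y\subseteq X_j(c_0)$.*

(ii) *If $\mu\ge\gamma$, then $X_j(c_\mu)\subseteq Y$.*

(iii) *If $\lambda$ is replaced by $\lambda'\ge\lambda$ and $c$ is unchanged, then the new least maximizer contains $Y$.*

*Proof.* Write $h=h_j$ and $K=X_j(c_\mu)$.

(i) Suppose that $Y\not\subseteq K$. Supermodularity, the minimality of $Y$, and the concavity of $c$ give
$$\begin{aligned}h(Y\cup K)-h(K)&\ge h(Y)-h(Y\cap K)>c(|Y|)-c(|Y\cap K|)\\&\ge\mu|Y\setminus K|\ge c_\mu(|Y\cup K|)-c_\mu(|K|).\end{aligned}$$
This contradicts the optimality of $K$.

(ii) Suppose that $K\not\subseteq Y$. Then
$$\begin{aligned}h(Y\cup K)-h(Y)&\ge h(K)-h(Y\cap K)>c_\mu(|K|)-c_\mu(|Y\cap K|)\\&\ge c_\mu(|Y\cup K|)-c_\mu(|Y|)\ge c(|Y\cup K|)-c(|Y|).\end{aligned}$$
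The last inequality holds because the increments of $c$ are at most $\mu$ from $|Y|$ onward and are zero from $m$ onward. This contradicts the optimality of $Y$.

(iii) Let $g$ and $g'$ be the penalized functions for $\lambda$ and $\lambda'$, and let $Y'$ be the least maximizer of $g'$. If $Y\not\subseteq Y'$, then
$$g'(Y\cup Y')-g'(Y')\ge g(Y\cup Y')-g(Y')\ge g(Y)-g(Y\cap Y')>0,$$
which is impossible. □

With each job $j$ we associate two *decisions* in $\{0,\ldots,m\}$:
$$a_j=\|X_{j-1}(c_{\lambda(j)})\|,\qquad b_j=\|X_{j-1}(c_0)\|. \tag{6}$$
Put $\bar a_j=\min\{a_j,m-1\}$. For $0\le v\le m$, define $H_0(v)=0$ and, for $j\ge1$,
$$H_j(v)=-\Delta_jS_v+\begin{cases}H_{j-1}(v)&\text{if }v\le\bar a_j,\\ H_{j-1}(m)+\lambda(j)&\text{if }v=m\text{ and }b_j=m,\\ H_{j-1}(v-1)+\lambda(j)&\text{otherwise.}\end{cases} \tag{7}$$
The number $H_j(v)$ need not be the largest value of $h_j$ on sets of size $v$. Nevertheless, $H_j$ gives the correct answer under every penalty.

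LEMMA 2. *For every $0\le j\le n$ and every penalty $c$,*
$$\max_{0\le v\le m}\{H_j(v)-c(v)\}=\max_{Y\subseteq[j]}\{h_j(Y)-c(|Y|)\}, \tag{8}$$
*and the smallest maximizer on the left is $\|X_j(c)\|$.*

*Proof.* We prove two claims by induction on $j$.

(A) For each $0\le v\le m$ there is a set $Y\subseteq[j]$ with $\|Y\|\le v$ and $H_j(v)\le h_j(Y)$.

(B) If $Y=X_j(c)$ for some penalty $c$, then $H_j(\|Y\|)=h_j(Y)$.

Both hold for $j=0$, where the only set is empty. Let $j\ge1$.

For (A), take the set supplied by induction for the value of $H_{j-1}$ used in (7), and add $j$ to it if the second or third line applies. The resulting set $Y$ satisfies $\|Y\|\le v$, so $S_{|Y|}\le S_v$. Now (5) gives $H_j(v)\le h_j(Y)$.

For (B), put $k=|Y|$, $\mu=\lambda(j)$, and $\tilde c(v)=c(v)+\Delta_jS_v$.

*Case 1: $j\notin Y$.* The set $Y$ is also the least maximizer among the sets that avoid $j$. By (5), this means that $Y=X_{j-1}(\tilde c)$, and hence $H_{j-1}(\|Y\|)=h_{j-1}(Y)$. Adding $j$ to $Y$ does not improve it, so
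$$\mu\le\tilde c(k+1)-\tilde c(k).$$

- If $k<m$, Lemma 1(i) gives $k\le\bar a_j$, and the first line of (7) applies to $v=k$.
- If $k\ge m$, then $\mu=0$, and Lemma 1(i) gives $b_j=m$. The second line applies to $v=m$.

In both situations (B) follows from (5).

*Case 2: $j\in Y$.* Put $Y'=Y\setminus\{j\}$ and $c'(v)=\tilde c(v+1)$. Restricting attention to the sets that contain $j$ shows that $Y'=X_{j-1}(c')$. Hence $H_{j-1}(\|Y'\|)=h_{j-1}(Y')$. For $Y'$ and $c'$, the number $\gamma$ in Lemma 1 is $\tilde c(k+1)-\tilde c(k)$. Removing $j$ from $Y$ does not improve it, so
$$\mu\ge\tilde c(k)-\tilde c(k-1)\ge\gamma.$$

- If $k<m$, Lemma 1(ii) gives $a_j\le k-1$, and the third line of (7) applies to $v=k$.
- If $k=m$, then $\gamma=0$. Lemma 1(ii), applied with $c_0$, gives $b_j\le m-1$. The third line applies to $v=m$.
- If $k>m$, then $\|Y'\|=m$, and Lemma 1(i) gives $b_j=m$. The second line applies to $v=m$.

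In each situation (B) follows from (5). This completes the induction.

For any $v$, the set $Y$ in (A) satisfies $H_j(v)-c(v)\le h_j(Y)-c(|Y|)$, because $c(|Y|)=c(\|Y\|)\le c(v)$. By (B), the right-hand side of (8) is attained at $v=\|X_j(c)\|$. This proves (8). Finally, if $v$ is any maximizer on the left, then its set $Y$ from (A) is a maximizer on the right. Thus $Y\supseteq X_j(c)$ and $v\ge\|X_j(c)\|$. □

Lemma 2 shows how to find the decisions:
$$\begin{aligned}&a_j\text{ is the smallest maximizer of }H_{j-1}(v)-\lambda(j)v,\\&b_j\text{ is the smallest maximizer of }H_{j-1}(v),\end{aligned} \tag{9}$$
where $0\le v\le m$. Together, (7) and (9) form a dynamic program that runs in $O(nm)$ time.

From now on, a superscript $t$ refers to the run with $\lambda=\lambda_t$. Taking $j=n$ and $c(v)=(d-r(n))S_v$ in (8), we obtain
$$E_t(d)=\max_{0\le v\le m}\{H_n^t(v)-(d-r(n))S_v\},\qquad d\ge r(n). \tag{10}$$
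Let $t_j=\sigma^{-1}(j)$ be the index at which job $j$ passes from $l(j)$ to $u(j)$.

LEMMA 3. *For each job $j$, the decision $b_j^t$ is nondecreasing in $t$. The decision $a_j^t$ is nondecreasing on each of the ranges $0\le t<t_j$ and $t_j\le t\le n$.*

*Proof.* The vectors $\lambda_t$ are nondecreasing. The penalty $c_0$ is fixed, and the penalty $c_{\lambda_t(j)}$ is fixed on each of the two ranges. Apply Lemma 1(iii) to (6). □

## 4. Uniform machines: Simultaneous rank function computation.

We now compute $H_n^t$ for all $t$. We represent each run of the dynamic program by a forest and share the common parts of these forests.

In a *weighted forest*, every node has a real weight and at most one successor, and there are no cycles. The *path* of a node starts at that node and follows successors. The *value* of a node is its weight plus the values of the nodes whose successor it is.

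For a set $T$ of nodes of a weighted forest $F$, the *contraction* $F/T$ is the following forest on $T$. The successor of $\xi\in T$ is the next node of $T$ on its path, if there is one. The weight of $\xi$ is its old weight plus the weights of all nodes outside $T$ whose paths first meet $T$ at $\xi$. The value of a node is the total weight of the nodes whose paths contain it, so contraction preserves the values of the nodes of $T$. The definition also gives
$$(F/T)/T'=F/T'\qquad\text{for }T'\subseteq T. \tag{11}$$
If the nodes are listed so that each precedes its successor, a backward scan finds the first node of $T$ on every path. Hence $F/T$ can be built in time linear in the size of $F$.

Define a weighted forest $F_t$ as follows. For $0\le j\le n$, its *layer* $j$ consists of the nodes $(j,v)$, $1\le v\le m$. The nodes of layer 0 have weight zero, and for $j\ge1$ the weight of $(j,v)$ is $-\Delta_js_v$. Each job $j$ also has a *source* node of weight $\lambda_t(j)$. The successors are given, for $1\le j\le n$, by
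$$\begin{array}{rcll}\text{source of }j&\to&(j,\bar a_j^t+1),&\\ (j-1,v)&\to&(j,v)&\text{if }v\le\bar a_j^t,\\ (j-1,v)&\to&(j,v+1)&\text{if }\bar a_j^t<v<m,\\ (j-1,m)&\to&(j,m)&\text{if }b_j^t=m.\end{array} \tag{12}$$
No other node has a successor.

LEMMA 4. *The value of node $(j,v)$ in $F_t$ is $y_j^t(v)=H_j^t(v)-H_j^t(v-1)$.*

*Proof.* We omit $t$. The claim is clear for $j=0$. If $b_j<m$, taking differences in (7) gives
$$y_j(v)=-\Delta_js_v+\begin{cases}y_{j-1}(v)&\text{if }v\le\bar a_j,\\ \lambda(j)&\text{if }v=\bar a_j+1,\\ y_{j-1}(v-1)&\text{if }v>\bar a_j+1.\end{cases}$$
If $b_j=m$, the only change is that $y_{j-1}(m)$ is added to $y_j(m)$. These are the equations that define the values under (12). □

Let $I=[\alpha,\beta]$ be an interval of integers with $0\le\alpha<\beta\le n$. We say that job $j$ *switches* in $I$ if $\alpha<t_j\le\beta$. The two *windows* of job $j$ are
$$A_j(I)=\begin{cases}[0,m]&\text{if }j\text{ switches in }I,\\ [a_j^\alpha,a_j^\beta]&\text{otherwise,}\end{cases}\qquad B_j(I)=[b_j^\alpha,b_j^\beta].$$
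By Lemma 3, we have $a_j^t\in A_j(I)$ and $b_j^t\in B_j(I)$ for every $t\in I$. Moreover, the windows can only shrink when $I$ is replaced by a subinterval.

The length of a window $[v_1,v_2]$ is $v_2-v_1$. Let $\omega_j(I)$ be the total length of the two windows of job $j$, and let $\omega(I)=\sum_j\omega_j(I)$. Job $j$ is *active* in $I$ if $\omega_j(I)>0$.

The set $T(I)$ of *terminals* consists of layer $n$ and the following nodes for each active job $j$:

- the source of $j$;
- for each of its two windows $[v_1,v_2]$, the nodes $(j-1,v)$ and $(j,v)$ with $\min\{v_1+1,m\}\le v\le\min\{v_2+1,m\}$.

An active job contributes at most $2\omega_j(I)+5\le7\omega_j(I)$ terminals. Hence
$$|T(I)|\le m+7\omega(I),\qquad T(I')\subseteq T(I)\ \text{ for }I'\subseteq I. \tag{13}$$

For each active job $j$, we call the following nodes *free*:

- the source of $j$;
- the nodes $(j-1,v)$ with $v<m$ and $v_1<v\le v_2$, where $A_j(I)=[v_1,v_2]$;
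- the node $(j-1,m)$, provided that $b_j^\alpha<b_j^\beta=m$.

By (12), a node that is not free has the same weight and successor for all $t\in I$. Every free node is a terminal, and so is any successor that it has for some $t\in I$. The only weights that vary are those of free sources, and no path enters a source.

Consequently, the forests $F_t/T(I)$, $t\in I$, differ only in the successors of free nodes and the weights of free sources. These successors and weights are the same as in $F_t$.

The *record* $R(I)$ stores the part that is common to these forests, together with $a_j^\alpha,a_j^\beta,b_j^\alpha,b_j^\beta$ for each active job $j$. The terminals are listed by layer, and by $v$ within a layer. The source of $j$ is placed between layers $j-1$ and $j$. Inactive jobs and layers without terminals are not stored, so the record has size $O(|T(I)|)$.

PROCEDURE SPLIT.

INPUT: The record $R(I)$ of an interval $I=[\alpha,\beta]$ with $\beta-\alpha\ge2$

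OUTPUT: The function $H_n^t$ and the records $R([\alpha,t])$ and $R([t,\beta])$, where $t=\lfloor(\alpha+\beta)/2\rfloor$

**Step 1.** Give the source of each active job $j$ the weight $\lambda_t(j)$. Initialize the value of every terminal to its weight.

**Step 2.** For each stored layer $j-1<n$, in increasing order, do:

**(a)** If job $j$ is active, find the smallest maximizer of
$$\sum_{i=v_1+1}^{v}\bigl(y_{j-1}^t(i)-\mu\bigr),\qquad v_1\le v\le v_2, \tag{14}$$
reading $y_{j-1}^t(i)$ from terminal $(j-1,i)$. Use $[v_1,v_2]=A_j(I)$ and $\mu=\lambda_t(j)$ to obtain $a_j^t$. Use $[v_1,v_2]=B_j(I)$ and $\mu=0$ to obtain $b_j^t$. Set the successors of the free nodes of job $j$ by (12), and add the value of its source to the successor of that source.

**(b)** Add the value of each terminal of layer $j-1$ to its successor, if it has one.

**Step 3.** Obtain $H_n^t$ by taking partial sums of the values in layer $n$, with $H_n^t(0)=0$.

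**Step 4.** For each $I'\in\{[\alpha,t],[t,\beta]\}$, compute the windows in $I'$ of the jobs active in $I$. Mark $T(I')$, contract the current forest to $T(I')$, and form $R(I')$.

LEMMA 5. *Procedure Split is correct and takes $O(m+\omega(I))$ time.*

*Proof.* We use induction over the stored layers. When layer $j-1$ is reached, all earlier terminals have passed their values to their successors in $F_t/T(I)$. Its terminals therefore have their correct values, which are given by Lemma 4.

All nodes read in (14) are terminals. The expression (14) differs from $H_{j-1}^t(v)-\mu v$ by a constant. By (9), the required decision is the smallest maximizer of the latter function on $\{0,\ldots,m\}$. That decision lies in the window, so it is also the smallest maximizer within the window. Thus Step 2(a) sets the correct successors, and the induction continues.

After Step 2 the current forest is $F_t/T(I)$ and all its values are known. This justifies Step 3.

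A job that is active in $I'$ is active in $I$, so its decisions at both ends of $I'$ are now known. By (11) and (13), the contraction in Step 4 equals $F_t/T(I')$. Since $t\in I'$, discarding the successors of its free nodes and the weights of its free sources leaves the common part required for $R(I')$.

The terminals used for an active job lie in the two stored layers adjacent to its source, and each layer serves at most two jobs. Every step therefore takes $O(|T(I)|)$ time, and (13) gives the bound. □

LEMMA 6. *If $I_1,\ldots,I_k$ are subintervals of $[0,n]$ with pairwise disjoint interiors, then $\sum_i\omega(I_i)\le4nm$.*

*Proof.* Fix a job $j$. By Lemma 3, the lengths of its windows $B_j(I_i)$ sum to at most $m$. The lengths of its windows $A_j(I_i)$ sum to at most $m$ over the intervals contained in $[0,t_j-1]$, and to at most $m$ over those contained in $[t_j,n]$. The job switches in at most one interval, which contributes a further $m$. □

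ALGORITHM FRONTIERQ.

INPUT: An instance of problem $Q|r(j),u(j)-x(j),pmtn|(C_{\max},W)$

OUTPUT: The break points of the efficient frontier

**Step 1.** Sort the jobs and machines, and find $\sigma$. Run the dynamic program (7), (9) for $t=0$ and $t=n$. Form $R([0,n])$; here every job switches and every node is a terminal.

**Step 2.** Proceed in rounds. In each round, apply Procedure Split to every current interval of length at least 2, replace it by its two parts, and discard the intervals of length 1.

**Step 3.** Compute the upper envelope (10) for each $0\le t\le n$. Find $\underline d$ from $E_0$.

**Step 4.** Sort the break points of all functions $E_t$ with $t\ge1$ and $w_t>w_{t+1}$. Scan them from right to left down to $\underline d$, maintaining the value and slope of the sum (4).

Step 1 takes $O(n\log n+nm)$ time. Step 2 has at most $\lceil\log_2n\rceil$ rounds, and each $t$ with $0<t<n$ occurs once as a midpoint. A round handles at most $n$ intervals, which have disjoint interiors. By Lemmas 5 and 6, it takes $O(nm)$ time and space.

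Each envelope in Step 3 is formed by $m+1$ lines with sorted slopes. It has at most $m$ break points and can be found in $O(m)$ time [18]. Step 4 sorts at most $nm\le n^2$ numbers and takes $O(nm\log n)$ time. Once the envelopes are stored, each value $E_t(d)$ in (3) can be found by binary search. We have proved the following.

THEOREM 3. *Problem $Q|r(j),u(j)-x(j),pmtn|(C_{\max},W)$ can be solved in $O(nm\log n)$ time and $O(nm)$ space. Afterwards, optimal processing times for any given deadline $d\ge\underline d$ can be found in $O(n\log m)$ time.*

## 5. Identical machines: Simultaneous rank function computation.

Now let all speeds equal 1. In this case we can remove the dependence on $m$. Define
$$\Phi_t(\tau)=m\tau+\sum_{j\in N}\bigl(\lambda_t(j)-(\tau-r(j))^+\bigr)^+,$$
$$Z_t=\max_{1\le i\le n}\Phi_t(r(i)),\qquad G_t(d)=\sum_{j\in N}(r(j)+\lambda_t(j)-d)^+.$$
For $d\ge r(n)$ we have $\Phi_t(d)=md+G_t(d)$.

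LEMMA 7. *For identical machines and $d\ge r(n)$,*
$$E_t(d)=\max\{Z_t-md,\ G_t(d)\}.$$

*Proof.* For $r(1)\le\tau\le d$, formula (1) gives
$$\varphi(Y,d)\le\sum_{j\in Y}(\tau-r(j))^++m(d-\tau).$$
Equality holds at $\tau=r_m(Y)$ if $|Y|\ge m$, and at $\tau=d$ otherwise. Thus $\varphi(Y,d)$ is the minimum of the right-hand side over $\tau$. Substituting into (2) and maximizing first over $Y$ gives
$$E_t(d)=\max_{r(1)\le\tau\le d}\Phi_t(\tau)-md.$$
The term of job $j$ in $\Phi_t$ is constant to the left of $r(j)$ and convex to the right of it. Hence $\Phi_t$ is convex between consecutive release dates and on $[r(n),d]$. Its maximum is therefore attained at a release date or at $d$. □

LEMMA 8. *The numbers $Z_0,\ldots,Z_n$ can be computed in $O(n\log n)$ time.*

*Proof.* For $j=\sigma(t)$, the difference
$$D_t(\tau)=\Phi_t(\tau)-\Phi_{t-1}(\tau)=\min\{u(j)-l(j),\ (r(j)+u(j)-\tau)^+\}$$
is nonincreasing in $\tau$. Let $i_t$ be the smallest index with $\Phi_t(r(i_t))=Z_t$. For $i>i_{t-1}$, neither $\Phi_{t-1}$ nor $D_t$ is larger at $r(i)$ than at $r(i_{t-1})$. Hence $i_t\le i_{t-1}$. We use the standard bisection for monotone row maxima (see [1]), evaluating the entries in batches.

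Each $D_t$, and each job's term in $\Phi_0$, has at most three linear pieces. By binary search we find, once for each piece, the range of indices $i$ for which $r(i)$ lies in it. This takes $O(n\log n)$ time in total.

After that, a sum of $k$ of these functions can be evaluated at $k'$ consecutive release dates in $O(k+k')$ time. To do so, clip the index range of each piece to the required range. Enter its slope and intercept in two difference arrays at the ends of the clipped range, and take prefix sums. In particular, we obtain $\Phi_0$ and $\Phi_n$ at all release dates in $O(n)$ time.

For an interval $[\alpha,\beta]$, we keep $i_\alpha$, $i_\beta$, and the values $\Phi_\alpha(r(i))$ for $i_\beta\le i\le i_\alpha$. At its midpoint $t$, we add $D_{\alpha+1}+\cdots+D_t$ to a copy of these values. This takes $O(\beta-\alpha+i_\alpha-i_\beta)$ time. It yields $i_t$, $Z_t$, and the data for both $[\alpha,t]$ and $[t,\beta]$. These costs sum to $O(n)$ in each of the $O(\log n)$ rounds of bisection. □

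It remains to form the sum (4) without listing the pieces of each $E_t$. On $[r(n),\infty)$ the function $\Phi_t$ is convex, starts at a value at most $Z_t$, and tends to infinity. Let $\delta_t$ be the largest $d\ge r(n)$ with $\Phi_t(d)\le Z_t$. By Lemma 7,
$$E_t(d)=\begin{cases}Z_t-md&\text{if }r(n)\le d\le\delta_t,\\ G_t(d)&\text{if }d\ge\delta_t.\end{cases} \tag{15}$$

LEMMA 9. *The inequalities $\delta_0\le\cdots\le\delta_n$ hold, and all these numbers can be computed in $O(n\log n)$ time.*

*Proof.* Since $r(i_{t-1})\le\delta_{t-1}$ and $D_t$ is nonincreasing,
$$\Phi_t(\delta_{t-1})=Z_{t-1}+D_t(\delta_{t-1})\le Z_{t-1}+D_t(r(i_{t-1}))=\Phi_t(r(i_{t-1}))\le Z_t.$$
Hence $\delta_{t-1}\le\delta_t$.

Store the $n$ keys $r(j)+\lambda_t(j)$ in a balanced search tree, with the number and the sum of the keys in every subtree. Passing to the next $t$ changes one key.

A key $e$ satisfies $e\le\delta_t$ if and only if $e\le r(n)$ or $me+G_t(e)\le Z_t$. During a descent from the root, the stored counts and sums give $G_t$ at each visited key in constant time. One descent therefore finds the number $k$ and the sum $\Sigma$ of the keys greater than $\delta_t$. We have $(m-k)\delta_t+\Sigma=Z_t$. Here $m-k>0$, because $\Phi_t$ exceeds $Z_t$ immediately to the right of $\delta_t$. Thus each $\delta_t$ is found in $O(\log n)$ time. □

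By Lemma 7,
$$\underline d=\max\Bigl\{Z_0/m,\ \max_{j\in N}(r(j)+l(j))\Bigr\}.$$
Put $e_k=r(\sigma(k))+u(\sigma(k))$. For $d\ge\underline d$, the jobs outside $N_t$ contribute nothing to $G_t(d)$, so
$$G_t(d)=\sum_{k=1}^t(e_k-d)^+. \tag{16}$$
Let $q$ be the number of indices $t\ge1$ with $\delta_t\le d$, and let $J=\{k\in[q]:e_k>d\}$. Lemma 9 and formulas (4), (15), and (16) give
$$W(d)=\sum_{k\in J}(w_k-w_{q+1})(e_k-d)+\sum_{t>q}(w_t-w_{t+1})Z_t-md\,w_{q+1}. \tag{17}$$

All break points are therefore among $\underline d$ and the $2n$ numbers $\delta_t,e_t$, $1\le t\le n$. We sort these numbers and scan them in increasing order. During the scan we maintain $q$, the second sum in (17), and the sums of $1$, $e_k$, $w_k$, and $w_ke_k$ over $J$. Each index enters and leaves $J$ at most once, so the scan takes $O(n)$ time. For one given $d$, prefix sums in (16) yield all values $E_t(d)$, and hence the amounts (3), in $O(n)$ time. This proves the next statement.

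THEOREM 4. *Problem $P|r(j),u(j)-x(j),pmtn|(C_{\max},W)$ can be solved in $O(n\log n)$ time, and its frontier has at most $2n+1$ break points. Afterwards, optimal processing times for any given deadline $d\ge\underline d$ can be found in $O(n)$ time. In particular, optimal processing times for the single criterion problem can be found in $O(n\log n)$ time.*

## 6. Lower bounds.

Both lower bounds already hold when all release dates are zero.

LEMMA 10. *For all $n\ge m\ge2$, there is an instance with uniform machines and zero release dates whose frontier has at least $n(m-1)/2$ break points.*

*Proof.* Take
$$l(j)=0,\qquad u(j)=4^j,\qquad w(j)=n-j+1,\qquad s_v=2m-v.$$
Then $\sigma$ is the identity, $\underline d=0$, and $W=E_1+\cdots+E_n$.

Fix $t$ and put $k=\min\{t,m\}$. Let $\eta_i=4^{t-i+1}$ for $1\le i\le\min\{t,m-1\}$. If $t\ge m$, also let $\eta_m=4+4^2+\cdots+4^{t-m+1}$. In (2) it suffices to consider subsets of $[t]$. Among these, the best set of size $v<m$ consists of the $v$ longest jobs, and the best set of size at least $m$ is $[t]$ itself. Thus
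$$E_t(d)=\max_{0\le v\le k}\sum_{i=1}^v(\eta_i-ds_i).$$
Since $\eta_i\ge3\eta_{i+1}$ and $s_i<2s_{i+1}$, the ratios $\eta_i/s_i$ decrease. Consequently $E_t(d)=\sum_{i=1}^k(\eta_i-ds_i)^+$.

Changes of slope cannot cancel in a sum of convex functions. Hence $W$ has a break point at $4^j/s_v$ whenever $1\le v\le m-1$ and $1\le j\le n-v+1$. These points are distinct, because the speeds are distinct and differ by factors less than 2. Their number is
$$\sum_{v=1}^{m-1}(n-v+1)\ge n(m-1)/2.\qquad\square$$

That sorting is unavoidable in these problems is remarked in [14]. We include a reduction that works for every $m$.

LEMMA 11. *For all $n\ge m\ge2$, an algebraic computation tree that finds the frontier for identical machines and zero release dates has depth $\Omega(n\log n)$.*

*Proof.* Deciding whether $k$ positive real numbers are pairwise distinct requires depth $\Omega(k\log k)$ [2].

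Suppose that $n\ge2m$. Use $n$ given numbers as the unit costs, and put $l(j)=1$ and $u(j)=2$. Then $\underline d=n/m\ge2$. For $d\ge\underline d$, the capacity constraints reduce to $p(N)\le md$. The jobs are compressed in order of their unit costs, so the slopes of the frontier are the numbers $-mw(j)$.

Suppose that $n<2m$. Use $m$ given numbers as $u(1),\ldots,u(m)$. Set the other upper bounds and all lower bounds to zero, and set all unit costs to 1. Then $W(d)=\sum_{j=1}^m(u(j)-d)^+$.

In both cases at least $n/2$ numbers are given, and the number of segments of the frontier equals the number of distinct values among them. □

THEOREM 5. *In the algebraic computation tree model, listing the break points of the frontier requires $\Omega(nm+n\log n)$ time for uniform machines and $\Omega(n\log n)$ time for identical machines in the worst case. This holds for all $n\ge m\ge2$, even with zero release dates.*

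*Proof.* Lemma 10 bounds the size of the output from below. Lemma 11 applies to both problems, since identical machines are a special case of uniform machines. □

## 7. Conclusion.

The $n$ rank function values that determine the frontier come from a monotone sequence of vectors. Computing them together reduces the running time from $O(n^2m)$ to $O(nm\log n)$ on uniform machines, and from $O(n^2\log m)$ to $O(n\log n)$ on identical machines. In the algebraic computation tree model, the new bounds are optimal for any number of identical machines and for any fixed number of uniform machines.

Two questions remain for uniform machines. First, when $m$ is part of the input, our upper and lower bounds differ by a factor of $O(\min\{m,\log n\})$. For equal release dates, the bound $O(n\log n+nm\log m)$ of [14] is at least as good as ours, and we do not know whether it can be reached with different release dates. Second, the instances of Lemma 10 use integers with $\Theta(n)$ bits, so they do not rule out faster algorithms for polynomially bounded integer data.
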